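# Power-law tails in Gaussian threshold autoregressions with application to the stationarity of cell memory models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference for threshold autoregressions, including the model used to measure the memory of cells in adhesion experiments, assumes stationarity and a finite variance. This paper studies when that assumption is true. Additive Gaussian errors are shown to produce power-law tails on open sets of parameters. In any order, the tail index is bounded above by the ratio of two characteristics of the skeleton: an escape rate, given by Lyapunov exponents minus entropy, and a growth rate. In order two the best such bound is exact, under a condition on the finitely many orbits that start on a threshold. For the second-order self-exciting model with delay one, the stationarity region and the tail index are found for almost all coefficients. For the cell memory model, the stationarity region and the range of finite moments are found for every order and every coefficient vector.

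*Key words and phrases:* Entropy, geometric ergodicity, Lyapunov exponent, skeleton, tail index, threshold autoregressive model.

## 1. Introduction

In a repeated unbinding force assay, a cell touches a probe many times, and the force needed to separate them is recorded after each contact. Hung (2012) introduced the multiple threshold autoregressive (MUTARE) model for such records. Past forces act on the next one as long as they have all exceeded a threshold, and one force below the threshold erases the memory. The large sample theory for the model assumes that the process is stationary and ergodic with finite second moments. Similar assumptions underlie estimation in other threshold autoregressions [Tong (1990), Chan (1993)].

This raises two questions. Which coefficients give a stationary process? Which moments does that process have?

The first question has a complete answer for first-order models [Petruccelli and Woolford (1984), Chan et al. (1985), Chen and Tsay (1991)]. In higher orders the standard tool is the skeleton, that is, the recursion without errors. If it is continuous and exponentially stable, the process is geometrically ergodic and inherits the moments of its errors [Chan and Tong (1985), Duffy, Mavroeidis and Wycherley (2026)]. In general, stability of the skeleton is neither necessary nor sufficient [Cline and Pu (1999)]. Kunitomo (2001) gave sufficient conditions in order two, and Boucher and Cline (2007) gave criteria for ergodicity and transience of models that pass through their regimes cyclically. Power-law tails are well understood when the errors act multiplicatively [Kesten (1973), Cline and Pu (2004), Cline (2007)].

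The MUTARE model reveals a different source of heavy tails. Suppose its autoregressive polynomial has a root $r>1$ and a negative root of larger modulus. The negative root soon drives the process below the threshold, so the process is stationary. With exponentially small probability, however, the errors nearly cancel that mode, and the process grows like $r^t$ for a long time. Exponential growth over an exponentially distributed time gives a power law, as in the reset models of Manrubia and Zanette (1999). Here the reset rate is generated by the coefficients themselves.

This article shows that the mechanism is general. If a set of directions has growth rate $\chi>0$, and orbits escape from it at rate $\Gamma$, then the tail index is at most $\Gamma/\chi$ (Theorem 2). In order two the smallest such ratio is the tail index, under a condition on the threshold orbits (Theorem 3). The two questions are then answered for almost every second-order self-exciting model with delay one (Theorem 4). They are answered for every MUTARE model in Theorem 1.

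Several ideas come from other areas. The expression for $\Gamma$ is the escape rate formula of chaotic dynamics [Kantz and Grassberger (1985), Young (1990)]. Simpson (2016) used invariant measures on directions to study deterministic piecewise linear maps. He also showed that an unstable fixed point can attract almost every orbit. Dembo, Ding and Yan (2019) classified the probability that a centered Gaussian autoregression stays positive. Their work contains the exponent $\nu$ below, up to a factor $n^{o(1)}$ in that probability. Their use of polynomials with nonnegative coefficients and their blocking argument at unit roots are adopted in Appendix B.

Section 2 describes the models and Section 3 states the results. Examples are given in Section 4, and the unbinding force experiment is revisited in Section 5. Section 6 concludes.

## 2. Two classes of nonlinear time series models

### 2.1. Modeling

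For one subject, the MUTARE model of order $k$ is

$$
y_t=c+\sum_{j=1}^k\beta_jy_{t-j}I[y_{t-1}>\tau,\ldots,y_{t-j}>\tau]+\varepsilon_t. \tag{1}
$$

The intercept $c\sim N(\beta_0,\sigma^2)$ includes the random effect and is drawn once. We call (1) *stationary* if, for almost every $c$, the chain $(y_t,\ldots,y_{t-k+1})$ has an invariant probability. By irreducibility this probability is unique, and the process is ergodic given $c$. Tail probabilities and moments are averaged over $c$.

Let $m_\zeta$ be the multiplicity of a root $\zeta$ of $Q(z)=z^k-\beta_1z^{k-1}-\cdots-\beta_k$. Let $r$ be the largest positive root, with $r=0$ if there is none. For $r\ge1$ put $m=m_r$ and

$$
d=\sum_{|\zeta|>r}m_\zeta,\qquad \gamma=\sum_{|\zeta|>r}m_\zeta\log\frac{|\zeta|}{r},\qquad \nu=\sum_{|\zeta|=r,\ m_\zeta>m}\binom{m_\zeta-m+1}{2},
$$

where the sums run over distinct complex roots.

The general threshold autoregression of order $p$ has state $X_t=(y_t,\ldots,y_{t-p+1})'$ and polyhedral regimes $R_1,\ldots,R_J$:

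$$
y_t=c_j+\phi_j'X_{t-1}+\sigma_j\varepsilon_t\qquad\text{if }X_{t-1}\in R_j. \tag{2}
$$

Equivalently, $X_t=A_jX_{t-1}+(c_j+\sigma_j\varepsilon_t)\mathbf e$, where $A_j$ is the companion matrix of $\phi_j$ and $\mathbf e=(1,0,\ldots,0)'$. We call $j$ the *label* of $X_{t-1}$.

### 2.2. Directions of the skeleton

Let $S_j$ be the set of limits of $x/|x|$ as $|x|\to\infty$ within $R_j$. These closed sets cover the unit sphere. Let $D$ be the union of the hyperplanes through the origin that are parallel to the thresholds. Each component of $\mathbb R^p\setminus D$ meets exactly one $S_j$. There is a constant $L$ such that the points of that component at distance more than $L$ from $D$ lie in $R_j$.

Let $\Omega$ be the compact space of sequences $\omega=(u_t,j_t)_{t\ge0}$ with

$$
u_t\in S_{j_t},\qquad u_{t+1}=A_{j_t}u_t/|A_{j_t}u_t|.
$$

Write $A^t=A_{j_{t-1}}\cdots A_{j_0}$, and write $A_w$ for the same product along a finite word $w$ of labels.

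An *ergodic measure* means an ergodic shift-invariant probability $\mu$ on $\Omega$. Let $h(\mu)$ be the entropy rate of its labels. Let $\lambda_1\ge\cdots\ge\lambda_p$ be the Lyapunov exponents of $A^t$ under $\mu$. The *growth rate* and the *escape rate* are

$$
\chi(\mu)=\int\log|A_{j_0}u_0|\,d\mu,\qquad \Gamma(\mu)=\sum_{i=1}^p\bigl(\lambda_i-\chi(\mu)\bigr)^+-h(\mu). \tag{3}
$$

We call $\mu$ *regular* if $\int\log\operatorname{dist}(u_0,D)\,d\mu>-\infty$. For instance, every periodic orbit that avoids $D$ is regular.

## 3. Stationarity and tail properties

The assumptions are listed in Appendix A, and the proofs follow them. We write $f\asymp g$ if $f/g$ is eventually bounded away from zero and infinity.

**Theorem 1.** *Consider the MUTARE model (1) under Assumption A1.*

(i) *If $r<1$, the model is stationary and $P(|y_t|>x)\le Ce^{-x^2/C}$ for some $C$.*

(ii) *If $r=1$, the model is stationary if and only if $d+\nu\ge1$. All moments are then finite.*

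(iii) *If $r>1$, the model is stationary if and only if $d\ge1$ or $\nu\ge2$. In that case, with $\kappa=\gamma/\log r$,*

$$
P(y_t>x)\asymp P(|y_t|>x)\asymp
\begin{cases}
x^{-\kappa}(\log x)^{(m-1)(\kappa+d)-\nu},& d\ge1,\\
(\log x)^{1-\nu},& d=0.
\end{cases}
$$

Thus the assumption of Hung (2012) is characterized exactly. In case (iii) the variance is finite if and only if $\kappa>2$, or $\kappa=2$ and $\nu>1+(m-1)(d+2)$.

The index $\kappa$ in Theorem 1 is the ratio $\Gamma/\chi$ for the invariant direction of $(r^{k-1},\ldots,r,1)'$. The next result shows that this ratio restricts the tails of threshold autoregressions of any order.

**Theorem 2.** *Consider (2) under Assumption A2, and let $\mu$ be a regular ergodic measure. Then $\Gamma(\mu)\ge0$. If $\chi(\mu)>0$, every stationary solution satisfies*

$$
\liminf_{x\to\infty}\frac{\log P(|y_t|>x)}{\log x}\ge-\frac{\Gamma(\mu)}{\chi(\mu)}.
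$$

In order two there is a matching bound. Define

$$
\Lambda(s)=\sup_\mu\{s\chi(\mu)-\Gamma(\mu)\},\qquad
\kappa=\inf_{\mu:\,\chi(\mu)>0}\frac{\Gamma(\mu)}{\chi(\mu)}, \tag{4}
$$

where $\mu$ ranges over the ergodic measures and $\inf\emptyset=\infty$.

**Theorem 3.** *Let $p=2$ and let Assumption A2 hold. Suppose that every ergodic measure is regular, which is true under Assumption A3. Let $s>0$.*

(i) *If $\Lambda(s)<0$, then $X_t$ is geometrically ergodic, and its stationary law satisfies $E|y_t|^s<\infty$ and*

$$
\lim_{x\to\infty}\frac{\log P(|y_t|>x)}{\log x}=-\kappa .
$$

(ii) *If $\Lambda(s)>0$, no stationary solution has a finite $s$th moment.*

Now consider the self-exciting model of order two and delay one, in which $R_j=\{\tau_{j-1}<x_1\le\tau_j\}$. Let $(a_+,b_+)$ and $(a_-,b_-)$ be the coefficients of the top and bottom regimes. The skeleton is

$$
y_t=a_\pm y_{t-1}+b_\pm y_{t-2},\qquad \pm=\operatorname{sign}y_{t-1}. \tag{5}
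$$

A *cycle* is a solution of (5) with no zero term such that $y_{t+q}=ry_t$ for all $t$, for some $q\ge1$ and $r>0$. We take $q$ minimal, and identify cycles that differ by a time shift or a positive factor. Let $\Delta$ be the product of the values of $|b_\pm|$ over one period.

**Theorem 4.** *For Lebesgue almost every $(a_+,b_+,a_-,b_-)$, one of the following holds, whatever the other parameters allowed by Assumption A2.*

(i) *The number of cycles is finite and positive. A stationary solution exists if and only if every cycle has $r<1$ or $\Delta>r^2$. The chain is then geometrically ergodic, and $\log P(|y_t|>x)/\log x\to-\kappa$, where*

$$
\kappa=\min_{\text{cycles with }r>1}\frac{\log\Delta}{\log r}-2\qquad(\min\emptyset=\infty).
$$

(ii) *There is no cycle, both $b_\pm$ are negative, and all nonzero solutions of (5) have the same exponential growth rate $\chi$. A stationary solution exists if and only if $\chi<0$. The chain is then geometrically ergodic, and all moments are finite.*

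## 4. Examples

### 4.1. Example 1

For $k=2$, model (1) fails to be stationary exactly when $\beta_1\ge0$ and $r\ge1$. In particular, it is stationary on the whole half-plane $\beta_1<0$. Power-law tails occur exactly when $\beta_1<0$ and $\beta_1+\beta_2>1$, and then $\kappa=\log\beta_2/\log r-2$. For instance, $(\beta_1,\beta_2)=(-2,8)$ gives $P(y_t>x)\asymp1/x$.

In higher orders the tails can be heavier than any power. The polynomial $Q(z)=(z-2)(z+2)^3$ gives $P(y_t>x)\asymp(\log x)^{-2}$.

### 4.2. Example 2

In the setting of Theorem 4, consider the open set

$$
a_+<0,\qquad a_++b_+>1,\qquad a_->0,\qquad b_->0,\qquad a_-+b_-<1.
$$

Since $b_\pm>0$, the signs along a cycle are constant or alternating (Appendix E). An alternating cycle with $y_t>0>y_{t-1}$ would satisfy $(r-b_+)y_{t-1}=a_+y_t$ and $(r-b_-)y_t=a_-ry_{t-1}$. This forces $b_+<r<b_-$, which is impossible.

The negative cycle has $r<1$. The positive cycle has $r>1$ and $\Delta=b_+>r^2$. Hence almost every model in this set is geometrically ergodic with $\kappa=\log b_+/\log r-2$. Near $(a_+,b_+)=(-0.2,1.43)$ we have $r\approx1.1$ and $\kappa\approx1.75$, so the variance is infinite.

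### 4.3. Example 3

The entropy term in (3) cannot be dropped. Let $p=2$, and take the coefficients $(a,b)$ to be

- $(-9,30)$ if $2y_{t-2}<y_{t-1}\le3y_{t-2}$,
- $(-19,100)$ if $4y_{t-2}<y_{t-1}\le5y_{t-2}$,
- $(1/2,1/4)$ otherwise.

The ratio $x$ of successive values evolves by $x\mapsto a+b/x$. Each of $[2,3]$ and $[4,5]$ is mapped onto $[1,6]$, with slope at least $10/3$ in modulus. Orbits that leave these intervals, and all threshold orbits, end in the invariant interval $[1/2,1]$. So Assumption A3 holds.

Measures that use only the third regime have $\chi<0$. The others live on a Cantor set that carries the full shift on two symbols. Theorem 3 gives geometric ergodicity, and $\kappa$ is the zero in $s$ of the pressure of $(s+2)\log x-\log b$ on this set. The equilibrium state is unique and has positive entropy [Bowen (1975)]. Therefore $\kappa$ is strictly smaller than the infimum of $\Gamma/\chi$ over periodic orbits.

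## 5. Application in unbinding force experiments

The model fitted to the T-cell data in Hung (2012) has $(\beta_1,\beta_2)=(0.245,0.11)$, so $r\approx0.476$. By Theorem 1(i) it is stationary with Gaussian-type tails, for any threshold. The same holds in any order whenever $\sum_j\beta_j^+<1$, because $Q$ then has no root in $[1,\infty)$. Inhibitory memory alone, however strong, cannot produce heavy tails.

If a fitted polynomial has a root above one, stationarity should not be ruled out for that reason. The remaining roots decide both whether the model is stationary and whether it has a variance.

## 6. Summary and concluding remarks

A threshold autoregression can be geometrically ergodic, have Gaussian errors and still have infinite variance. The cause is a set of directions that is repelling, and so invisible in typical runs of the skeleton, but along which the state grows. The resulting tail index is an escape rate divided by a growth rate.

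Three limitations remain. For $p\ge3$, outside the MUTARE class, only the inequality of Theorem 2 is proved. For $p=2$ with other threshold variables, Assumption A3 must be checked, and we have not shown that it holds for almost all coefficients. Finally, Theorem 3 does not decide the boundary case $\Lambda(s)=0$.

## Appendix A: Assumptions

**Assumption A1.** In (1), $\beta_k\ne0$ and $\sigma^2>0$. The errors are i.i.d. $N(0,\sigma_\varepsilon^2)$ with $\sigma_\varepsilon>0$, and are independent of $c$ and of the initial values.

**Assumption A2.** In (2), the regimes form a partition of $\mathbb R^p$ into $J\ge2$ sets, each defined by finitely many strict or weak affine inequalities. Every $A_j$ is invertible and every $\sigma_j$ is positive. The errors are i.i.d. $N(0,1)$ and independent of $X_0$.

**Assumption A3.** For $p=2$, there is a constant $K$ such that every $\omega\in\Omega$ with $u_0\in D$ satisfies $\prod_{t=1}^n\operatorname{dist}(u_t,D)\ge e^{-Kn}$ for all $n\ge1$.

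Assumption A3 concerns finitely many orbits. It holds, for example, if they stay away from $D$ after the first step. Below, $C$ denotes a constant that may change from line to line.

## Appendix B: Proof of Theorem 1

Put $\xi_t=c+\varepsilon_t$, $\phi(z)=1-\sum_j\beta_jz^j$ and $1/\phi(z)=\sum_t\psi_tz^t$. Define

$$
U_t=\sum_{i=1}^t\psi_{t-i}\xi_i,\qquad T=\min\{t\ge1:U_t\le\tau\},
$$

with $U_t=0$ for $t\le0$. Let $P_c$ and $E_c$ denote conditioning on $c$.

After any value at or below $\tau$, model (1) produces a fresh copy of $U_1,\ldots,U_T$. Any invariant law gives positive mass to such values. By Kac's formula, an invariant law exists if and only if $E_cT<\infty$, and then

$$
E_cf(y_t)=\frac{1}{E_cT}\,E_c\sum_{n=1}^Tf(U_n). \tag{6}
$$

Let $b_t=(t+1)^{m-1}r^t$ if $r\ge1$. If $r<1$, let $b_t=\rho^t$ for a fixed $\rho\in(r,1)$.

**Claim 1.** *With $C$ independent of $c$,*

$$
|U_t|\le C\sum_{i=1}^tb_{t-i}(1+|\xi_i|),\qquad t\le T. \tag{7}
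$$

*Verification of Claim 1.* Write $\phi=\phi_+\phi_0$, where $\phi_+$ collects the factors $1-\zeta z$ with $\zeta>0$. A factor with $\zeta<0$ has nonnegative coefficients. For nonreal $\zeta$, choose $n$ with $\operatorname{Re}\zeta^n\le0$. Then $(1-\zeta^nz^n)(1-\bar\zeta^nz^n)$ has nonnegative coefficients and is divisible by $(1-\zeta z)(1-\bar\zeta z)$. Hence $\phi_0$ has a polynomial multiple $\Theta(z)=\sum_j\theta_jz^j$ with $\theta_0=1$ and all $\theta_j\ge0$.

The sequence $W_t=\sum_j\theta_jU_{t-j}$ is obtained from $\xi$ by the filter $(\Theta/\phi_0)/\phi_+$, whose coefficients are $O(b_t)$. For $t<T$, all of $U_t,U_{t-1},\ldots$ are at least $-|\tau|$. So $-|\tau|\le U_t\le W_t+C$, which gives (7). One more step of the recursion covers $t=T$. ∎

**The case $r<1$.** For $s\ge1$, (7), Young's convolution inequality and Wald's identity give

$$
E_c\sum_{t\le n\wedge T}|U_t|^s\le C^sE_c(1+|\xi_1|)^s\,E_c(n\wedge T), \tag{8}
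$$

with $C$ independent of $s$. Taking $s=1$, the conditional means $M_t=U_t-\varepsilon_t$ satisfy $E_c\sum_{t\le n\wedge T}|M_t|\le K_cE_c(n\wedge T)$ for some $K_c$.

So the expected number of $t\le n\wedge T$ with $|M_t|\le2K_c$ is at least $E_c(n\wedge T)/2$. At each such time, the conditional probability that $T=t$ is at least some $\delta_c>0$. Thus $1\ge\delta_cE_c(n\wedge T)/2$, and $E_cT<\infty$.

Now (6) and (8) yield $\|y_t\|_s\le C\|1+|\xi_1|\|_s\le C\sqrt s$. This proves (i).

**The case $r=1$.** We have $\psi_t=\sum_\zeta P_\zeta(t)\zeta^t$, where $P_\zeta$ is a polynomial of degree exactly $m_\zeta-1$.

Suppose $d+\nu=0$ and $c>0$. Then $\operatorname{Var}_cU_t=O(t^{2m-1})$ and $E_cU_t\sim cKt^m$. Here $K>0$, because $\phi(z)/(1-z)^m$ is positive on $[0,1]$. Hence $U_t\to\infty$ almost surely.

Since $\phi(1)=0$, adding a constant to all $U_t$, $t\ge1$, only shifts $\varepsilon_1,\ldots,\varepsilon_k$. This gives an equivalent law, so $P_c(T=\infty)>0$. As $P(c>0)>0$, the model is not stationary.

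Suppose $d+\nu\ge1$. Some root then has $|P_\zeta(t)\zeta^t|\ge t^m/C$ for large $t$. This term is a fixed linear combination of $\psi_t,\ldots,\psi_{t+k-1}$. Therefore $\sum_{t<l}\psi_t^2\ge l^{2m+1}/C$ for large $l$.

Outside an event of probability $Cn\exp(-n^{1/4}/C)$, all $|\xi_i|$ with $i\le n$ are at most $n^{1/8}$. If also $T\ge n$, then (7) gives $|U_t|\le Cn^{m+1/8}$ for $t\le n$.

Take $l=\lceil n^{(m+1/4)/(m+1/2)}\rceil$. Given $c$ and the past at time $t$, the variable $U_{t+l}$ is normal with standard deviation at least $n^{m+1/4}/C$. For large $n$ it obeys the preceding bound with probability at most $1/2$. Thus

$$
P(T\ge n)\le Cn\exp(-n^{1/4}/C)+2^{-\lfloor n/l\rfloor},
$$

which decays faster than any power. By (7) and the Cauchy–Schwarz inequality, $E\sum_{t\le T}|U_t|^s<\infty$ for all $s\ge0$. Since $E_cT\ge1$, (ii) follows from (6).

**The case $r>1$.** Let $V$ be the space of real sequences $(g_t)_{t\ge1}$ with $g_t=\sum_j\beta_jg_{t-j}$ for $t>k$. Identify $V$ with $\mathbb R^k$ through the first $k$ terms. The sequence $a_t=t^{m-1}r^t$ belongs to $V$. For $n\ge k$ put

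$$
K_n=\{g\in V:|g_t|\le a_t\text{ for }t\le n\},\qquad v_n=e^{-\gamma n}n^{(m-1)d-\nu}.
$$

**Claim 2.** $\operatorname{vol}K_n\asymp v_n$.

*Verification of Claim 2.* Write $g_t=\sum_\zeta\zeta^t\sum_{j<m_\zeta}x_{\zeta j}t^j$. Let $g^>$ be the part with $|\zeta|>r$, and let $F$ be the forward shift on $V$. Define $K_n'$ by the conditions

$$
|x_{\zeta j}|\le1\ \ (|\zeta|<r),\qquad |x_{\zeta j}|\le\min(1,n^{m-1-j})\ \ (|\zeta|=r),\qquad |F^ng^>|\le a_n.
$$

Its volume is of order $n^{-\nu}a_n^d\prod_{|\zeta|>r}|\zeta|^{-nm_\zeta}=v_n$.

Let $g\in K_n'$ and $t\le n$. The terms with $|\zeta|\le r$ are $O(a_t)$. For some $\rho_1>r$ we also have $|g_t^>|\le C\rho_1^{t-n}a_n\le Ca_t$. So $K_n'\subset CK_n$.

Conversely, let $g\in K_n$. Its first $k$ terms bound all the $x_{\zeta j}$. The spectral projections commute with $F$, so each spectral component $g^\zeta$ satisfies $|F^tg^\zeta|\le Ca_{t+1}$ for $t\le n-k$. This gives $|F^ng^>|\le Ca_n$. For $|\zeta|=r$, it bounds the polynomial $\sum_jx_{\zeta j}t^j$ by $Cn^{m-1}$ at $t=1,\ldots,n-k$. Interpolation at $m_\zeta$ points with spacing of order $n$ gives $|x_{\zeta j}|\le Cn^{m-1-j}$. So $K_n\subset CK_n'$. ∎

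Split $\psi_t=\psi_t^\ge+\psi_t^<$ according to whether $|\zeta|\ge r$. The formula for $\psi_t^\ge$ makes sense for all integers $t$. Fix $\rho\in(1,r)$ larger than all root moduli below $r$, and put

$$
z_t=\sum_{k<i\le t}\psi^<_{t-i}\xi_i-\sum_{i>\max(t,k)}\psi^\ge_{t-i}\xi_i,\qquad Z=1+|c|+\sum_{i>k}\rho^{-i}|\varepsilon_i|.
$$

Then $|z_t|\le C\rho^tZ$, and $Z$ has all moments. Moreover,

$$
G_t:=U_t-z_t=\sum_{i\le\min(t,k)}\psi_{t-i}\xi_i+\sum_{i>k}\psi^\ge_{t-i}\xi_i
$$

belongs to $V$. Condition on $c$ and $(\varepsilon_i)_{i>k}$, and write $\boldsymbol\varepsilon=(\varepsilon_1,\ldots,\varepsilon_k)'$. Then $G=\Psi\boldsymbol\varepsilon+G^0$, where $\Psi$ is a fixed matrix of determinant one and $G^0$ is a fixed vector with $|G^0|\le CZ$.

*Upper bound.* Let $Y=Z+|\boldsymbol\varepsilon|$. On $\{T\ge n\}$, (7) gives $|U_t|\le CYa_t$ for $t\le n$, and hence $G\in CYK_n$. Split according to $i-1\le|\boldsymbol\varepsilon|<i$ and bound the density of $\boldsymbol\varepsilon$. For every $s\ge0$ this gives

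$$
E[Y^s;T\ge n]\le C\sum_{i\ge1}e^{-(i-1)^2/(2\sigma_\varepsilon^2)}E(Z+i)^{s+k}\operatorname{vol}K_n\le C_sv_n. \tag{9}
$$

*Lower bound.* Fix $c_*$. Choose $z_*$ so that $P_c(Z\le z_*)\ge1/2$ for $|c|\le c_*$. Take $M$ large. If $Z\le z_*$ and $G\in Ma+K_n$, then $U_t\ge(1+|\tau|)a_t>\tau$ for $t\le n$. The sets $Ma+K_n$ are uniformly bounded, so the conditional density of $G$ is bounded below on them. Hence

$$
P_c(T>n,\ U_n\ge a_n)\ge v_n/C,\qquad |c|\le c_*. \tag{10}
$$

By (9) and (10), the model is stationary if and only if $\sum_nv_n<\infty$. This means $d\ge1$ or $\nu\ge2$.

Assume this, and let $n_x=\min\{n:a_n>x\}$. For large $c_*$ the event $\{|c|\le c_*,\ E_cT\le c_*\}$ has positive probability. So (6), (9), (10) and Markov's inequality give

$$
\frac1C\sum_{n\ge n_x}v_n\le P(y_t>x)\le P(|y_t|>x)\le C\sum_nv_n\min\{1,(a_n/x)^s\}.
$$

For $s>\kappa$, the terms with $n<n_x$ on the right sum to $O(v_{n_x})$. Both probabilities are therefore of order $\sum_{n\ge n_x}v_n$. Since $n_x\asymp\log x$ and $r^{n_x}\asymp x(\log x)^{1-m}$, (iii) follows. ∎

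## Appendix C: Proof of Theorem 2

By the multiplicative ergodic theorem [Oseledets (1968)], almost every $\omega$ has a basis of unit vectors $v_i$ with $t^{-1}\log|A^tv_i|\to\lambda_i$. Also $t^{-1}\log|\det A^t|\to\sum_i\lambda_i$. Let $v_i^*$ be the dual basis. Cramer's rule gives $\limsup t^{-1}\log|v_i^*(A^t)^{-1}|\le-\lambda_i$.

Regularity and the ergodic theorem give $t^{-1}\log\operatorname{dist}(A^tu_0,D)\to\chi$. By the Shannon–McMillan–Breiman theorem, the probability of the word $j_0\cdots j_{t-1}$ is $e^{-ht+o(t)}$.

Fix a small $\eta>0$. There are then a constant $K$ and a set $\Omega_0$ of measure at least $1/2$ on which $|\det(v_1,\ldots,v_p)|\ge1/K$ and, for all $t\ge0$,

$$
|A^tv_i|\le Ke^{(\lambda_i+\eta)t},\qquad |v_i^*(A^t)^{-1}|\le Ke^{(-\lambda_i+\eta)t},
$$

$$
\operatorname{dist}(A^tu_0,D)\ge K^{-1}e^{(\chi-\eta)t},\qquad \mu[j_0\cdots j_{t-1}]\le Ke^{-(h-\eta)t}.
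$$

At least $e^{(h-\eta)n}/(2K)$ words of length $n$ occur as initial words in $\Omega_0$. Choose one $\omega\in\Omega_0$ for each of them, and define

$$
B_\omega=\Bigl\{\sum_ix_iv_i:\ |x_i|\le e^{-n(\lambda_i-\chi+2\eta)^+}\Bigr\}.
$$

Then

$$
|A^tv|\le pKe^{(\chi-\eta)t}\quad(v\in B_\omega,\ t\le n),\qquad \sum_\omega\operatorname{vol}B_\omega\ge C^{-1}e^{-n(\Gamma+(2p+1)\eta)}. \tag{11}
$$

If $M>pK^2$ and $x\in Mu_0+B_\omega$, then $A^tx$ lies in the same component of $\mathbb R^p\setminus D$ as $u_t$ for $t\le n$. So $x$ determines the word, by induction on $t$. The sets $Mu_0+B_\omega$ are therefore disjoint. They lie in a fixed ball, so (11) gives $\Gamma\ge0$ on letting $n\to\infty$ and then $\eta\to0$.

Now let $\chi>0$. Take $4\eta<\chi$, with $2\eta$ smaller than every positive $\lambda_i$. The event

$$
\mathcal E=\{|\varepsilon_t|\le e^{\eta t}\text{ for all }t\ge1\}
$$

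has positive probability. For each chosen $\omega$ put $\xi_t=(c_{j_{t-1}}+\sigma_{j_{t-1}}\varepsilon_t)\mathbf e$ and $\theta_{il}=v_i^*(A^l)^{-1}\xi_l$. On $\mathcal E$ we have $|\theta_{il}|\le Ce^{(-\lambda_i+2\eta)l}$. Define

$$
z_t=\sum_{\lambda_i\le0}A^tv_i\sum_{l=1}^t\theta_{il}-\sum_{\lambda_i>0}A^tv_i\sum_{l>t}\theta_{il}.
$$

Then $z_t=A_{j_{t-1}}z_{t-1}+\xi_t$ and $|z_t|\le Ce^{3\eta t}$, with $C$ independent of $\omega$ and $n$.

Fix $M$ with $M/K>pK+C+L+1$. Suppose $X_0=z_0+Mu_0+v$ with $v\in B_\omega$. By induction, for $t\le n$,

$$
X_t=z_t+MA^tu_0+A^tv\in R_{j_t}.
$$

Indeed, this point lies in the component of $u_t$, at distance more than $(L+1)e^{(\chi-\eta)t}$ from $D$. In particular $|X_n|\ge e^{(\chi-\eta)n}$. These events are disjoint for different words, because the words record the labels of the process.

The $p$-step transition density is bounded below on compact sets. So a stationary $X_0$ has a density that is bounded below on compact sets. It is independent of the errors. Conditioning on the errors and using (11),

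$$
P\bigl(|X_n|\ge e^{(\chi-\eta)n}\bigr)\ge C^{-1}P(\mathcal E)\,e^{-n(\Gamma+(2p+1)\eta)}.
$$

The result follows from stationarity on letting $\eta\to0$. ∎

## Appendix D: Proof of Theorem 3

For $p=2$, one Lyapunov exponent is $\chi$. The other is $\chi+\lambda$, where

$$
\lambda(\mu)=\int\log|\det A_{j_0}|\,d\mu-2\chi(\mu).
$$

Thus $\Gamma=\lambda^+-h$. The circle map $u\mapsto Au/|Au|$ has derivative of modulus $|\det A|/|Au|^2$, so $\lambda$ is the expansion rate of directions. A *sink* is a periodic orbit that avoids $D$ and has $\lambda<0$.

**Claim 3.** *Under Assumption A3, every ergodic measure is regular.*

*Verification of Claim 3.* We use a binding argument of the type in Benedicks and Carleson (1985). No orbit meets $D$ twice, so almost every orbit avoids $D$, by recurrence. Put $\ell(u)=-\log\operatorname{dist}(u,D)\ge0$. Let $e^{K'}$, with $K'>0$, be a Lipschitz constant for all the circle maps.

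Suppose $l=\ell(u_0)$ is large. There is an orbit $(u_t^*)$ with $u_0^*\in D$, first label $j_0$, and $|u_0-u_0^*|\le2e^{-l}$. Let $n=\lfloor(l-\log4)/(K+K')\rfloor$. By induction, for $1\le t\le n$ the two orbits have the same labels and

$$
|u_t-u_t^*|\le2e^{K't-l}\le\tfrac12e^{-Kt}\le\tfrac12\operatorname{dist}(u_t^*,D).
$$

Hence $\sum_{t=0}^n\ell(u_t)\le l+(K+\log2)n\le C(n+1)$.

When $\ell(u_0)$ is not large, take a block of length one. Almost every orbit thus splits into consecutive blocks on which the average of $\ell$ is at most $C$. The ergodic theorem gives $\int\ell(u_0)\,d\mu\le C$. ∎

**Claim 4.** *A regular ergodic measure with $\lambda<0$ is carried by a sink.*

*Verification of Claim 4.* This is the usual closing argument [Katok (1980)]. Take a typical, recurrent $\omega$, and let $v$ have Lyapunov exponent $\chi+\lambda$. By regularity, there is $x_0>0$ with

$$
x_0|A^tv|\le\tfrac12\operatorname{dist}(A^tu_0,D)\qquad\text{for all }t\ge0.
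$$

Let $I$ be the arc of directions of $u_0+xv$, $|x|\le x_0$. All its points avoid $D$ forever and have the labels of $\omega$. The derivative $|\det A^t|/|A^tu|^2$ tends to zero uniformly on $I$.

By recurrence, some iterate maps $I$ into its interior and is a contraction there. So the orbit of $u_0$ converges to a sink, and this sink carries $\mu$. ∎

For $\delta>0$, call the step from $t$ to $t+1$ *quiet* if $1+|\varepsilon_{t+1}|\le\delta|X_t|$. In a quiet step with label $j$, we have $|X_t|\ge1/\delta$ and $|X_{t+1}-A_jX_t|\le C\delta|X_t|$. This gives a compactness property. Any sequence of quiet paths with $\delta\to0$ has a subsequence whose directions and labels converge, term by term, to an element of $\Omega$ or an initial segment of one. Along it, $|X_{t+1}|/|X_t|\to|A_{j_t}u_t|$.

**Claim 5.** *If $\Lambda(s)<0$, there are $\delta>0$ and $\rho<1$ such that, for all $n$ and all initial states $x$,*

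$$
E_x\bigl[|X_n|^s;\ \text{the first }n\text{ steps are quiet}\bigr]\le C(1+|x|)^{s+2}\rho^n. \tag{12}
$$

*Verification of Claim 5.* Every sink has $\Gamma=0$, and hence $\chi<0$. Surround its directions by small open arcs whose closures avoid $D$, such that the closure of each arc is mapped into the next arc. Take them so small that the product of the largest growth factors over one period is below one. Call their union a *trap*.

Both properties survive small relative errors. So for small $\delta$, a path whose direction is in the trap stays there and shrinks geometrically for as long as its steps are quiet.

There are countably many sinks, because their basins are disjoint and have interior points. Let $N$ be the union of their traps. Let $\Omega'$ be the compact invariant set of orbits that avoid $N$. By Claim 4, every ergodic measure on $\Omega'$ has $\lambda\ge0$. For the continuous function

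$$
\varphi=(s+2)\log|A_{j_0}u_0|-\log|\det A_{j_0}|,
$$

such a measure satisfies $h+\int\varphi\,d\mu=s\chi-\Gamma\le\Lambda(s)$. By ergodic decomposition, $h+\int\varphi\,d\mu\le\Lambda(s)$ for all invariant measures on $\Omega'$.

For a word $w$ of length $q$, let $Z_w$ be the maximum of $|A_wu_0|^{s+2}/|\det A_w|$ over orbits in $\Omega'$ that begin with $w$. Put $Z_w=0$ if there are none. We show that

$$
\sum_{|w|=q}Z_w<1/4\qquad\text{for some }q. \tag{13}
$$

This is trivial if $\Omega'$ is empty. Otherwise we use Misiurewicz's argument [Walters (1982), Theorem 9.10]. Put mass proportional to $Z_w$ on a maximizer for each $w$, and let $\mu_q$ be the average of the first $q$ shifts of this probability. Let $H_l$ denote the entropy of the first $l$ labels. Subadditivity and concavity of entropy give

$$
\frac1q\log\sum_{|w|=q}Z_w\le\frac{H_l(\mu_q)}l+\int\varphi\,d\mu_q+\frac{2l\log J}{q}.
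$$

Let $q\to\infty$ along a subsequence on which $\mu_q$ converges, and then let $l\to\infty$. The limit measure is invariant, so the right side tends to a value at most $\Lambda(s)<0$. This proves (13). Fix such a $q$.

There are $q'\ge q$, a finite union $N'$ of traps and $\delta>0$ with the following property. Every path of $q'$ quiet steps, whose directions before time $q'$ avoid $N'$, satisfies

$$
|X_q|^{s+2}\le2Z_w|\det A_w|\,|X_0|^{s+2}, \tag{14}
$$

where $w$ lists its first $q$ labels. If not, take counterexamples with $q'\to\infty$, $N'\uparrow N$ and $\delta\to0$. A limit of them lies in $\Omega'$ and contradicts the definition of $Z_w$. Decrease $\delta$ so that it suits all the traps in $N'$.

Let $\mathcal H_n$ be the event that the first $n$ steps are quiet and the directions before time $n$ avoid $N'$. Cut a word $w$ of length $n$ into blocks $w^{(i)}$ of length $q$ and a remainder of length less than $q'$, each block starting at least $q'$ steps before $n$. On $\mathcal H_n$ with labels $w$, (14) gives $|X_n|\le\varrho_w$, where

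$$
\varrho_w^{s+2}=C|x|^{s+2}|\det A_w|\prod_i2Z_{w^{(i)}}.
$$

On this event, $X_n$ equals the Gaussian vector obtained by fixing the labels at $w$ in advance. For $n\ge2$ that vector has density at most $C/|\det A_w|$. Indeed, the state at time two has a bounded density, and each later step applies a matrix and adds an independent vector.

The contribution of $w$ to $E_x[|X_n|^s;\mathcal H_n]$ is therefore at most $C\varrho_w^{s+2}/|\det A_w|$. Summing over $w$ and using (13),

$$
E_x[|X_n|^s;\mathcal H_n]\le C(1+|x|)^{s+2}2^{-n/q}.
$$

This bound is trivial for $n\le1$. Finally, split a quiet path at its first entry into $N'$. It shrinks geometrically from then on, and (12) follows. ∎

**Claim 6.** *Inequality (12) implies geometric ergodicity and $E|y_t|^s<\infty$.*

*Verification of Claim 6.* If the step ending at time $t$ is not quiet, then $|X_{t-1}|<(1+|\varepsilon_t|)/\delta$. So $|X_t|\le C(1+|\varepsilon_t|)$. Split according to the last such step, and use the Markov property and (12):

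$$
E_x|X_n|^s\le C(1+|x|)^{s+2}\rho^n+C\sum_{t=1}^n\rho^{n-t}E(1+|\varepsilon_t|)^{s+2}\le C(1+|x|)^{s+2}\rho^n+C. \tag{15}
$$

Put $V(x)=1+|x|^s$ and $n(x)=\lceil K\log(2+|x|)\rceil$. For large $K$, the function $E_xV(X_{n(x)})$ is bounded. Choose $\theta<1$ so close to one that $\theta^{-n(x)}\le C(2+|x|)^{s/2}$. Then, for a ball $B$ and a constant $b$,

$$
E_xV(X_{n(x)})\le\theta^{n(x)}\{V(x)+bI[x\in B]\}.
$$

For an irreducible aperiodic chain, this state-dependent drift condition implies geometric ergodicity when $B$ is petite and $V\ge1$ is bounded on $B$ [Meyn and Tweedie (1993), Theorem 19.1.3]. These requirements hold because the two-step transition density is bounded below on compact sets. Letting $n\to\infty$ in (15), after truncation, gives the moment bound. ∎

Suppose $\Lambda(s)<0$. Claims 5 and 6 give the first two assertions of (i). The function $\Lambda$ is convex. Since $\Gamma\ge0$, we have $\Lambda(s')\le0$ for all finite $s'\in[0,\kappa]$. Hence $\Lambda<0$ on $[s,\kappa)$, and all moments of order below $\kappa$ are finite. Markov's inequality and Theorem 2 give the limit in (i).

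If $\Lambda(s)>0$, some $\mu$ has $s\chi>\Gamma\ge0$. Theorem 2 then gives (ii). ∎

## Appendix E: Proof of Theorem 4

Here $D=\{x_1=0\}$. We discard the coefficients for which some product $A_w$ of the matrices $A_\pm$ makes one of the following vanish:

$$
(A_w)_{11},\qquad \operatorname{tr}A_w,\qquad (\operatorname{tr}A_w)^2-4\det A_w,\qquad \det(I-A_w).
$$

Each is a nonzero polynomial in the coefficients, as is seen by setting $b_\pm=0$. So only a null set is removed.

Every regime sends the directions $(0,\pm1)$ to directions $(\pm1,0)$, possibly with a change of sign. By the first condition these never return to $D$. Invariant measures therefore give no mass to $D$ or to the inner regimes. By the other conditions, no $A_w$ has eigenvalue one, and real eigenvalues of $A_w$ have distinct moduli.

**Claim 7.** *Either finitely many cycles carry all the ergodic measures, or $b_\pm<0$, there is no cycle and $\Omega$ has a unique invariant measure.*

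*Verification of Claim 7.* Suppose first that $b_\pm<0$. The two branches then join to form an orientation-preserving homeomorphism of the circle, as in Lagarias and Rains (2005). If its rotation number is irrational, it has no periodic orbit and a unique invariant measure, which is nonatomic. If the rotation number is rational, all ergodic measures lie on periodic orbits of one common period [Katok and Hasselblatt (1995), Chapter 11].

Otherwise we may assume $b_+>0$, replacing $y$ by $-y$ if necessary. If $y_{t-1}<0<y_t$ and $y_{t+1}>0$ in (5), then $a_+>0$ and all later values are positive. By recurrence, under an ergodic measure either the sign is constant, or both signs recur and all positive values are isolated. If also $b_->0$, the same applies to negative values, so the signs are constant or alternate.

It remains to treat $b_-<0<b_+$ with recurring isolated positive values. In polar angles, a positive value corresponds to a visit to $I_4=[3\pi/2,2\pi)$, and the next state lies in $I_2=[\pi/2,\pi)$.

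The matrix $A_-$ acts on angles by an increasing homeomorphism $f$ of $\mathbb R$, with $f(\pi/2)=\pi$ and $f(\vartheta+\pi)=f(\vartheta)+\pi$. Since some orbit passes from $I_2$ to $I_4$, the map $f$ has no fixed point. Both intervals are thus fundamental domains of $f$. The passage from $I_2$ to $I_4$ takes a bounded number of steps. It defines an orientation-preserving homeomorphism between the circles obtained by gluing the ends of each interval.

The matrix $A_+$ reverses orientation. The return map $G$ to $I_4$ is therefore an orientation-reversing embedding of an open arc $I$ into a circle, which we identify with $\mathbb R/\mathbb Z$. Write $I=(l,l')$.

If $G$ had no fixed point, some decreasing lift would satisfy $x<G(x)<x+1$ on $I$. Then $G(I)\subset(l',l+1)$, which is disjoint from $I$ modulo one. This contradicts recurrence.

So $G$ has a fixed point. Cut the circle there. Then $G$ is decreasing on the rest of its domain, so the orbits of $G^2$ are monotone, and the recurrent ones are constant.

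Thus, apart from the case of an irrational rotation number, the labels under every ergodic measure are periodic, with uniformly bounded period. Let $w$ be such a period. The vectors $A_w^nu_0$ stay in an open half-plane, so $A_w$ has real eigenvalues. Their moduli are distinct, so a recurrent direction is an eigendirection, and its eigenvalue is positive. Each of the finitely many words therefore gives finitely many cycles. ∎

Consider the first alternative. There is at least one cycle, because $\Omega$ has an invariant measure. A cycle is regular and has

$$
h=0,\qquad \chi=q^{-1}\log r,\qquad \Gamma=q^{-1}\log^+(\Delta/r^2),
$$

with $r\ne1$ and $\Delta\ne r^2$. If every cycle has $r<1$ or $\Delta>r^2$, then $\Lambda(s)<0$ for small $s>0$. Theorem 3 gives geometric ergodicity and the stated index.

Otherwise some cycle is a sink with $\chi>0$. For small $\delta$, quiet paths that start in sufficiently small arcs around it stay there and grow geometrically. Start far out in such an arc. With positive probability the errors stay below the corresponding geometric bound, so every step is quiet and $|X_t|\to\infty$. A stationary law gives positive mass to every open set, so no stationary law exists. This proves (i).

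In the second alternative, unique ergodicity gives $t^{-1}\log|A^tu_0|\to\chi$ uniformly on $\Omega$. If $\chi<0$, the compactness property of Appendix D provides $q$ and $\delta$ such that any $q$ consecutive quiet steps at least halve the norm. So (12) holds for every $s$, and Claim 6 applies. If $\chi>0$, any $q$ consecutive quiet steps at least double the norm for suitable $q$ and $\delta$. As above, no stationary law exists.

Finally, replacing $(a_\pm,b_\pm)$ by $(\theta a_\pm,\theta^2b_\pm)$, $\theta>0$, turns solutions $y_t$ of (5) into $\theta^ty_t$. This preserves the second alternative and adds $\log\theta$ to $\chi$. By Fubini's theorem, $\chi=0$ occurs only on a null set. This proves (ii). ∎
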